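# Exact uniform error rates and functional asymptotics for the empirical buffered probability of exceedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample estimate of the buffered probability of exceedance (bPOE) at all thresholds simultaneously. For an iid sample of any size $N\ge2$ from any nonconstant integrable random variable, the expected uniform error is determined up to universal constants. The same quantity is the minimax risk over the laws whose density with respect to the given law lies between $1/2$ and $2$. We find necessary and sufficient conditions for the uniform error to be $O_p(N^{-1/2})$. We also characterize weak convergence of the normalized error to a tight centered Gaussian process, on the real line and on half-lines starting strictly between the mean and the essential supremum. Both properties can fail for bounded variables with a positive density, and for such variables convergence can be arbitrarily slow.

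**Keywords:** Buffered probability of exceedance; Sample average approximation; Empirical process; Functional central limit theorem; Minimax estimation

## 1. Introduction

The probability that a loss exceeds a threshold tells how often the threshold is crossed, but not by how much. The *buffered probability of exceedance* (bPOE) reflects both. Its value $p(x)$ is the mass of the upper tail whose mean is $x$, so it inverts the Conditional Value-at-Risk (CVaR) of Rockafellar and Uryasev (2000). The notion grew out of the buffered failure probability of Rockafellar and Royset (2010). Its mathematical properties are developed in Mafusalov and Uryasev (2018).

The basic statistical result for the sample estimate $\hat p_N$ is Theorem 2.1 of Mafusalov, Shapiro and Uryasev (2018). For an integrable loss $X$, it gives uniform strong consistency on compact subintervals of $(\mathbb EX,\operatorname{ess\,sup}X)$, and the sign and monotonicity of the bias. It also gives asymptotic normality at a fixed threshold, provided that the associated quantile is unique and the asymptotic variance $\sigma^2(x)$ is finite. It does not quantify the error of the whole curve,
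$$\Delta_N:=\sup_{x\in\mathbb R}|\hat p_N(x)-p(x)|,$$
which matters whenever the threshold is chosen after the data are seen.

Here we determine this error for iid samples from any nonconstant integrable $X$. We give an explicit number $r_N$ such that $c\,r_N\le\mathbb E\Delta_N\le C\,r_N$ for all $N\ge2$, with universal constants $c$ and $C$. No estimator improves on $r_N$ by more than a constant factor uniformly over the laws within a density ratio of two from the law of $X$. We also characterize the uniform rate $N^{-1/2}$ and the functional central limit theorem. The answers depend on a sparse sequence of thresholds, along which bPOE at least halves and the optimal multiplier in its minimization formula at least doubles.

CVaR at a fixed level has been studied by Zwingmann and Holzmann (2016), Bartl and Eckstein (2024), and Gribkova, Wang and Zitikis (2025). The need for a unique quantile in such limit theorems goes back to Stigler (1973). The closest functional results concern Lorenz curves and their inverses (Goldie, 1977) and mean residual life (Csörgő and Zitikis, 1996; Hall and Wellner, 2017). Exact conditions for the Lorenz process appear in the preprint *The integrated quantile process under heavy tails* (2026). The additional difficulty for bPOE is that the error of the integrated tail is divided by the mean excess function, which may approach zero irregularly.

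Our Gaussian approximation follows the weighted approximation method of Csörgő, Csörgő, Horváth and Mason (1986) and Mason and van Zwet (1987). Our series criterion is of Chibisov–O'Reilly type (see O'Reilly, 1974). Distribution-dependent rates with a similar logarithmic factor are known for sequences of Bernoulli means (Cohen and Kontorovich, 2022; Blanchard and Voráček, 2023). Their minimax optimality is studied by Cohen, Kontorovich and Weiss (2024).

Section 2 finds the order of the uniform error, Section 3 treats the functional limit theorem, and Section 4 proves minimax optimality. Section 5 gives examples.

## 2. Uniform accuracy of buffered probability estimates

Throughout, $X$ is nonconstant with law $P$ and $\mathbb E|X|<\infty$, and $X^1,\dots,X^N$, $N\ge2$, is an iid sample. We write $P_NV$ for the sample average of a function $V$ of $X$, and $\|V\|_2$, $\|V\|_\infty$ for its norms under $P$. The letters $c,C$ denote positive universal constants that may change from line to line. An empty supremum is zero. For the standard inequalities used by name, see Ledoux and Talagrand (1991) and Boucheron, Lugosi and Massart (2013).

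Put $\mu:=\mathbb EX$, $\omega:=\operatorname{ess\,sup}X$, $\kappa:=\Pr(X=\omega)$, and
$$S(t):=\Pr(X>t),\qquad \pi(t):=\mathbb E[X-t]_+=\int_t^\infty S(s)\,ds .$$
The bPOE is $p(x)=0$ for $x\ge\omega$, and
$$p(x)=\inf_{a\ge0}\mathbb E[a(X-x)+1]_+=\inf_{t<x}\frac{\pi(t)}{x-t},\qquad x<\omega. \tag{2.1}$$
The same definitions applied to the empirical law give $\omega_N$, $S_N$, $\pi_N$ and $\hat p_N$. For another law $Q$ we write $S_Q$, $\pi_Q$, $p_Q$.

Call $(t,u)$ a *quantile pair* if $t<\omega$ and $S(t)\le u\le S(t-)$. We use two facts from Mafusalov et al. (2018, Section 2). First, $p=1$ on $(-\infty,\mu]$, and $p$ decreases continuously and strictly from $1$ to $\kappa$ on $[\mu,\omega)$. Second, for $\mu<x<\omega$, the minimizers $t$ in (2.1) are the points for which $(t,p(x))$ is a quantile pair. Let $t(x)$ be the smallest minimizer, and set
$$\bar a(x):=\frac1{x-t(x)}=\frac{p(x)}{\pi(t(x))},\qquad Y(x):=[\bar a(x)(X-x)+1]_+=\bar a(x)[X-t(x)]_+ .$$
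Put $Y(x):=1$ for $x\le\mu$ and $Y(x):=0$ for $x\ge\omega$. Then $\mathbb EY(x)=p(x)$. Let $\sigma^2(x):=\operatorname{Var}Y(x)\in[0,\infty]$.

We now select the thresholds that govern the error. For $k\in K:=\{k\ge1:2^{-k}>\kappa\}$ let
$$t_k:=\min\{t:S(t)\le2^{-k}\},\qquad a_k:=2^{-k}/\pi(t_k).$$
These are the values of $t(x)$ and $\bar a(x)$ where $p(x)=2^{-k}$. Define
$$k_1:=1,\qquad k_{j+1}:=\min\{k\in K:k>k_j,\ a_k\ge2a_{k_j}\}$$
for as long as possible. Let $J$ be the resulting set of indices $j$, with $J=\emptyset$ if $K=\emptyset$. For $j\in J$ put $u_j:=2^{-k_j}$, $\tau_j:=t_{k_j}$ and $b_j:=a_{k_j}$. Let $x_j$ solve $p(x_j)=u_j$, and put
$$Y_j:=Y(x_j)=b_j[X-\tau_j]_+,\qquad \sigma_j:=\sigma(x_j).$$
If $j$ is the last index, set $k_{j+1}=\tau_{j+1}=\infty$.

Let $T_N:=\min\{t:S(t)\le1/N\}$. Any variable $Y=b[X-\tau]_+$ with $b>0$ splits as $Y'+Y''$, where
$$Y':=b[X\wedge T_N-\tau]_+,\qquad Y'':=b[X-\tau\vee T_N]_+ .$$
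Since $S(T_N)\le1/N\le S(T_N-)$,
$$\|Y'\|_\infty\le\sqrt N\,\|Y'\|_2,\qquad \mathbb EY''\le N^{-1/2}\|Y\|_2. \tag{2.2}$$
We also use the following consequence of the Cauchy–Schwarz inequality:
$$\operatorname{Var}V\ge\tfrac12\,\mathbb EV^2\quad\text{if }\Pr(V\ne0)\le\tfrac12 . \tag{2.3}$$

For a sequence $s=(s_j)$ in $[0,\infty]$ define
$$\Gamma(s):=\sup_{y>0}\,y\sqrt{\ln(1+\#\{j:s_j>y\})}.$$
When finite, $\Gamma(s)$ is the least $\lambda$ such that the $m$th largest term is at most $\lambda/\sqrt{\ln(1+m)}$ for every $m$. With $\theta:=\sup_t\min\{S(t),1-S(t)\}$, put
$$\theta_N:=\min\{\theta,\sqrt{\theta/N}\},\qquad \beta_N:=\sup_{j\in J}\mathbb EY_j'',\qquad s_{j,N}:=\|Y_j'\|_2 .$$
Theorem 2.1 below shows that the order of $\mathbb E\Delta_N$ is
$$r_N:=\theta_N+\beta_N+N^{-1/2}\,\Gamma\big((s_{j,N})_{j\in J}\big). \tag{2.4}$$

The first two lemmas reduce the problem to a linear one. Write $D_N:=\pi_N-\pi$ and $R_N:=\pi_N/\pi$. For $-\infty\le z<\omega$ let
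$$\eta_N(z):=\sup_{t>z}|S_N(t)-S(t)|,\qquad \delta_N(z):=\sup_{z<t<\omega}S(t)\,|R_N(t)-1| .$$
We omit the argument when $z=-\infty$. These suprema also bound the same expressions with $S_N(t-)$ and $S(t-)$ in place of $S_N(t)$ and $S(t)$.

**Lemma 2.1.** *(i) For every quantile pair $(t,u)$ of $P$ and every integrable law $Q$,*
$$\sup_x|p_Q(x)-p(x)|\ge u\big(1-\pi_Q(t)/\pi(t)\big).$$
*(ii) If $z=-\infty$, or if $p(x)<\min\{S(z),S_N(z)\}$, then*
$$|P_NY(x)-p(x)|\le\delta_N(z),\qquad |\hat p_N(x)-p(x)|\le4\big(\delta_N(z)+\eta_N(z)\big).$$

**Proof.** (i) Let $x=t+\pi(t)/u$. Since $-u$ is a subgradient of $\pi$ at $t$, we have $\pi(s)\ge u(x-s)$ for all $s$. Hence $x\le\omega$ and $p(x-)\ge u$. On the other hand, $p_Q(x-)\le\pi_Q(t)/(x-t)=u\pi_Q(t)/\pi(t)$.

(ii) If $\mu<x<\omega$, then $t(x)>z$, $p(x)\le S(t(x)-)$ and $P_NY(x)=p(x)R_N(t(x))$. This gives the first bound, which is trivial for other $x$. Since $\hat p_N(x)\le P_NY(x)$, it remains to consider the case $w:=\hat p_N(x)<u:=p(x)$.

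Put $v=(u+w)/2$ and choose $t$ with $S_N(t)\le v\le S_N(t-)$. Then $t>z$. With $y=t+\pi_N(t)/v$, we have $\pi_N(s)\ge v(y-s)$ for all $s$. If $y>x$, this would give $x<\omega_N$ and $\hat p_N(x)\ge v$, which is false. Therefore $\pi_N(t)\le v(x-t)$, and in particular $t\le x<\omega$. Since $\pi(t)\ge u(x-t)$, we get $0\le R_N(t)\le v/u$. Using $v\le S(t-)+\eta_N(z)$, we conclude that
$$\frac{u-w}4\le v\Big(1-\frac vu\Big)\le v(1-R_N(t))\le\delta_N(z)+\eta_N(z).\qquad\square$$

**Lemma 2.2.** *Let $D(t)=\int_t^\omega h(s)\,ds$ be finite, with $|h|\le\eta$ on $(z,\omega)$. Then*
$$\sup_{z<t<\omega}\frac{S(t)|D(t)|}{\pi(t)}\le2\max\Big\{\eta,\ \sup_{k\in K:\,t_k>z}a_k|D(t_k)|\Big\}.$$
*Moreover, $a_k|D(t_k)|\le2b_j\sup_{\tau_j\le t<\omega}|D(t)|$ for $k\in K$ with $k_j\le k<k_{j+1}$.*

**Proof.** Choose $k\ge1$ with $2^{-k}<S(t)\le2^{1-k}$. If $k\in K$, then $t<t_k$ and
$$|D(t)|\le\eta(t_k-t)+|D(t_k)|,\qquad \pi(t)\ge2^{-k}\big(t_k-t+1/a_k\big). \tag{2.5}$$
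If $k\notin K$, then $\omega<\infty$, $|D(t)|\le\eta(\omega-t)$ and $\pi(t)\ge2^{-k}(\omega-t)$. In both cases, division gives the first claim. The second holds because $a_k<2b_j$. $\square$

The next lemma gives lower bounds that involve a single threshold.

**Lemma 2.3.** *We have $\mathbb E\Delta_N\ge c\,\theta_N$. For $k\in K$ and $Y=a_k[X-t_k]_+$,*
$$\Pr\big(2^{-k}-P_NY\ge\mathbb EY''+cN^{-1/2}\|Y'\|_2\big)\ge c. \tag{2.6}$$

**Proof.** Suppose that $V\ge0$, $\Pr(V\neq0)\le1/2$ and $\|V\|_\infty\le\sqrt N\|V\|_2$. Put $Z=\mathbb EV-P_NV$. Expanding the fourth moment and using (2.3) gives $\mathbb EZ^4\le5(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb E[Z]_+=\frac12\mathbb E|Z|\ge(\mathbb EZ^2/20)^{1/2}$. The Paley–Zygmund inequality then yields
$$\Pr\big(Z\ge cN^{-1/2}\|V\|_2\big)\ge c. \tag{2.7}$$

Apply this to $V=Y'$. The event $\{\omega_N\le T_N\}$ has probability at least $(1-1/N)^N\ge1/4$, and $P_NY''=0$ on it. This event and the event in (2.7) are both decreasing in each observation, so they are positively correlated by Harris's inequality. This proves (2.6).

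Now let $0<S(t)<1$. Apply Lemma 2.1(i) to $(t,S(t))$ and the empirical law. Jensen's inequality, conditionally on the indicators $\mathbf 1\{X^i>t\}$, gives
$$\mathbb E\Delta_N\ge\mathbb E[S(t)-S_N(t)]_+=\mathbb E[v-P_NV]_+ .$$
Here $V$ is the indicator of the less likely of $\{X>t\}$ and $\{X\le t\}$, and $v=\mathbb EV$. If $v\ge1/N$, the right side is at least $c\sqrt{v/N}$ by (2.7). Otherwise it is at least $v(1-v)^N\ge v/4$. Take the supremum over $t$. $\square$

To combine different thresholds, we cut the loss into nearly orthogonal layers. Fix $T\le\infty$ with $\mathbb E[X\wedge T]_+^2<\infty$, and put
$$V_j:=b_j[X\wedge T-\tau_j]_+,\qquad W_j:=V_j-\frac{b_j}{b_{j+1}}V_{j+1},\qquad w_j:=\|W_j\|_2,$$
with $W_j:=V_j$ for a last index $j$. The variable $W_j\ge0$ vanishes outside $\{X>\tau_j\}$, an event of probability at most $u_j$. If $j+1\in J$, it takes its maximum on $\{X\ge\tau_{j+1}\}$, an event of probability at least $u_{j+1}$. Thus $\mathbb EW_j\le w_ju_j^{1/2}$, and
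$$\|W_j\|_\infty\le w_ju_{j+1}^{-1/2},\qquad \mathbb EW_iW_j\le w_iw_j\Big(\frac{u_j}{u_{i+1}}\Big)^{1/2}\le\frac{w_iw_j}4\quad(j\ge i+5). \tag{2.8}$$

**Lemma 2.4.** *Let $n\in J$, and let $(g_j)_{j\ge n}$ be a centered Gaussian sequence with the covariances of $(V_j)_{j\ge n}$. Then*
$$\Gamma\big((\|V_j\|_2)_{j\ge n}\big)\le5\,\Gamma\big((w_j)_{j\ge n}\big)\le C\,\mathbb E\sup_{j\ge n}[-g_j]_+ .$$

**Proof.** We have $V_j=\sum_{i\ge j}(b_j/b_i)W_i$ w.p.1, so $\|V_j\|_2\le\sum_{i\ge0}2^{-i}w_{j+i}$. Hence $\|V_j\|_2>3y$ forces $w_{j+i}>(4/3)^iy$ for some $i\ge0$. With $\lambda=\Gamma((w_j)_{j\ge n})$, the number of such $j\ge n$ is at most
$$\sum_{i\ge0}\big(e^{(9/16)^i\lambda^2/y^2}-1\big)\le e^{(16/7)\lambda^2/y^2}-1 .$$
This proves the first inequality.

Let $h_j=g_j-(b_j/b_{j+1})g_{j+1}$, with $h_j=g_j$ for a last index. This sequence has the covariances of $(W_j)$. Suppose that $m$ indices satisfy $w_j>y$, and keep $\lceil m/5\rceil$ of them at mutual distance at least five. For distinct retained indices, (2.3) and (2.8) give
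$$\mathbb Eh_j^2\ge y^2/2,\qquad \mathbb E(h_i-h_j)^2\ge\tfrac12(w_i^2+w_j^2-w_iw_j)\ge y^2/2 .$$
Sudakov's minoration, applied to these variables together with zero, gives $\mathbb E\sup|h_j|\ge cy\sqrt{\ln(1+m)}$. Finally, by symmetry, $\mathbb E\sup|h_j|\le\frac32\mathbb E\sup|g_j|\le3\,\mathbb E\sup[-g_j]_+$. $\square$

For use in Section 4, the upper bounds allow a sample from any law $Q$ with $dQ/dP\le2$. We may represent $S_N(t)=H_N(S_Q(t))$, where $H_N$ is the left-continuous empirical distribution function of $N$ uniform variables. We have
$$\mathbb E\sup_{v\le u}|H_N(v)-v|\le C\min\{u,\sqrt{u/N}\},\qquad 0\le u\le 1.$$
The first bound follows from monotonicity. The second follows from Doob's inequality for $(H_N(v)-v)/(1-v)$ when $u\le1/2$, and by symmetry for larger $u$. All values of $S_Q$ lie within $2\theta$ of $\{0,1\}$. Therefore
$$\mathbb E_Q\sup_t|S_N(t)-S_Q(t)|\le C\theta_N,\qquad \mathbb E\eta_N(z)\le C\sqrt{S(z)/N}. \tag{2.9}$$

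We also use the inequality of Mason and van Zwet (1987). One can construct $H_N$ together with a Brownian bridge $B$ so that, for all $1\le d\le N$ and $y\ge0$,
$$\Pr\Big(\sup_{0\le v\le d/N}\big|N(H_N(v)-v)-\sqrt N B(v)\big|>C\ln d+y\Big)\le Ce^{-cy}. \tag{2.10}$$

**Lemma 2.5.** *For a sample from $Q$ with $dQ/dP\le2$,*
$$\mathbb E_Q\sup_j\,b_j\sup_{t\ge\tau_j}|\pi_N(t)-\pi_Q(t)|\le C\big(\beta_N+N^{-1/2}\Gamma((s_{j,N})_j)\big). \tag{2.11}$$
*For $Q=P$, one can construct a centered Gaussian sequence $(g_j)$ with the covariances of $(Y_j')$ such that*
$$\mathbb E\sup_j|b_jD_N(\tau_j)-N^{-1/2}g_j|\le C\big(\beta_N+N^{-1/2}\sup_js_{j,N}\big). \tag{2.12}$$
*Both bounds also hold for any nondecreasing $\tau_j<\omega$ and any $b_j>0$ with $b_{j+1}\pi(\tau_{j+1})\le b_j\pi(\tau_j)/2$, when $\beta_N$ and $s_{j,N}$ are defined from these sequences.*

**Proof.** Write $T=T_N$ and $s_j=s_{j,N}$. Put
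$$\Xi:=\sup_{u\ge1/N}\ (Nu)^{-1/4}\sup_{v\le(2u)\wedge1}\big|N(H_N(v)-v)-\sqrt NB(v)\big| .$$
Splitting into the ranges $2^m\le Nu<2^{m+1}$ and using (2.10) gives $\mathbb E\Xi\le C\sum_{m\ge0}(m+1)2^{-m/4}\le C$.

Let $G(t):=\int_t^{t\vee T}B(S_Q(s))\,ds$. This Gaussian process has the covariances of $[X\wedge T-t]_+$ under $Q$. Since $S>1/N$ to the left of $T$, for $t\ge\tau_j$ we have
$$b_j\big|\pi_N(t)-\pi_Q(t)-N^{-1/2}G(t)\big|\le b_j(\pi_N+\pi_Q)(\tau_j\vee T)+\Xi N^{-3/4}\,b_j\!\int_{\tau_j}^{\tau_j\vee T}\!S(s)^{1/4}ds .$$

Consider the first term on the right. Its supremum over the $j$ with $\tau_j\le T$ has mean at most $4\beta_N$, because the random factor does not depend on $j$. For the other indices, the numbers $\mathbb EY_j''=b_j\pi(\tau_j)$ at least halve at each step. The sum of their terms therefore has mean at most $8\beta_N$. For the second term, Chebyshev's inequality and (2.2) give
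$$b_j\int_{\tau_j}^{\tau_j\vee T}S(s)^{1/4}ds=\int_0^\infty\Pr(Y_j'>y)^{1/4}dy\le\int_0^{\sqrt Ns_j}(s_j/y)^{1/2}dy=2N^{1/4}s_j .$$
So the supremum of the left side over $j$ and $t\ge\tau_j$ has mean at most $C(\beta_N+N^{-1/2}\sup_js_j)$. This proves (2.12) with $g_j=b_jG(\tau_j)$.

For (2.11) it remains to bound $M_j:=b_j\sup_{t\ge\tau_j}|G(t)|$. Let $\nu(t)=\mathbb EG(t)^2$. The covariance of $B$ is nonnegative, so $\mathbb E(G(t)-G(t'))^2\le\nu(t)-\nu(t')$ for $t\le t'$. Also $G(t)=0$ for $t\ge T$, and $b_j^2\nu(\tau_j)\le2s_j^2$. The Sudakov–Fernique comparison with Brownian motion at time $\nu(t)$ gives $\mathbb EM_j\le3s_j$. Gaussian concentration then gives $\Pr(M_j>3s_j+y)\le e^{-y^2/(4s_j^2)}$.

Let $\lambda=\Gamma((s_j)_j)$, which we may assume is positive and finite. A union bound yields
$$\Pr\big(\sup_jM_j>4\lambda+y\big)\le\sum_{m\ge1}(m+1)^{-y^2/(4\lambda^2)} .$$
Integrating over $y\ge3\lambda$ gives $\mathbb E\sup_jM_j\le C\lambda$. $\square$

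**Theorem 2.1.** *Let $X$ be nonconstant with $\mathbb E|X|<\infty$.*

*(i) $\Delta_N\to0$ w.p.1.*

*(ii) There are universal constants $c,C>0$ such that, for every $N\ge2$,*
$$c\,r_N\le\mathbb E\sup_{x\in\mathbb R}|\hat p_N(x)-p(x)|\le C\,r_N .$$

*(iii) $\Delta_N=O_p(N^{-1/2})$ if and only if $\Gamma((\sigma_j)_{j\in J})<\infty$. In that case, for every $N\ge2$,*
$$\mathbb E\Delta_N\le CN^{-1/2}\big(1+\Gamma((\sigma_j)_{j\in J})\big).$$

**Proof.** Lemmas 2.1(ii) and 2.2 give
$$\Delta_N+\sup_x|P_NY(x)-p(x)|\le C\Big(\eta_N+\sup_{k\in K}a_k|D_N(t_k)|\Big). \tag{2.13}$$

(i) Both $\eta_N$ and each $D_N(t_k)$ tend to zero w.p.1. The supremum over $k>n$ in (2.13) is at most $2^{-n}+\sum_{k>n}a_k\pi_N(t_k)$. The last sum is a sample average with mean at most $2^{-n}$. Apply the strong law of large numbers and let $n\to\infty$.

(ii) The upper bound follows from (2.13), the second claim of Lemma 2.2, (2.9) and (2.11). For the lower bound, Lemma 2.1(i) gives
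$$\Delta_N\ge\sup_j[u_j-P_NY_j]_+=\sup_j[-b_jD_N(\tau_j)]_+ . \tag{2.14}$$
Together with Lemma 2.3, this shows that
$$\theta_N+\beta_N+N^{-1/2}\sup_js_{j,N}\le C\,\mathbb E\Delta_N .$$
In particular, the error in (2.12) is at most $C\,\mathbb E\Delta_N$. Lemma 2.4 with $T=T_N$, followed by (2.12) and (2.14), now gives
$$N^{-1/2}\Gamma((s_{j,N})_j)\le CN^{-1/2}\,\mathbb E\sup_j[-g_j]_+\le C\,\mathbb E\Delta_N .$$

(iii) By (2.2) and (2.3),
$$s_{j,N}\le\sqrt2\,\sigma_j,\qquad \mathbb EY_j''\le\sqrt{2/N}\,\sigma_j. \tag{2.15}$$
So (ii) gives sufficiency and the stated bound.

Conversely, let $\Delta_N=O_p(N^{-1/2})$ and $J\ne\emptyset$. By (2.6) and (2.14), $s_{1,N}$ is bounded in $N$. Monotone convergence gives $\mathbb E[X]_+^2<\infty$. Let $(g_j)$ be centered Gaussian with the covariances of $(Y_j)$. By (2.14) and the multivariate central limit theorem,
$$\Pr\big(\max_{j\le m}(-g_j)>y\big)\le\liminf_N\Pr(\sqrt N\Delta_N>y)$$
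for all $m$ and $y$. By symmetry, $\sup_j|g_j|$ is finite w.p.1, and so it is integrable by Fernique's theorem. Lemma 2.4 with $T=\infty$ completes the proof. $\square$

**Remark 1.** In (2.4), $\theta_N$ accounts for estimating the distribution function, and $\beta_N$ for the part of the tail that the sample misses. The last term is the largest of several nearly independent Gaussian errors. If $\sup_ka_k<\infty$, then $J$ is finite and the condition in (iii) reduces to $\mathbb E[X]_+^2<\infty$.

## 3. Asymptotic normality of the estimated curve

Weak convergence in the space $\ell^\infty(I)$ of bounded functions on $I$ is understood as in van der Vaart and Wellner (1996).

**Theorem 3.1.** *Let $X$ be nonconstant with $\mathbb E|X|<\infty$. Let $I=\mathbb R$, or $I=[x_0,\infty)$ with $\mu<x_0<\omega$. Then $\sqrt N(\hat p_N-p)$ converges weakly in $\ell^\infty(I)$ to a tight centered Gaussian process if and only if the following conditions hold.*

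*(A) For every $x\in I\cap(\mu,\omega)$, the quantile of $X$ of order $1-p(x)$ is unique.*

*(B) $\mathbb E[X]_+^2<\infty$, and $\sum_{j\in J}\exp(-\varepsilon/\sigma_j^2)<\infty$ for every $\varepsilon>0$.*

*(C) If $I=\mathbb R$, then $X$ is unbounded below.*

*Under these conditions the limit has covariance $\operatorname{Cov}(Y(x),Y(x'))$, and*
$$\mathbb E\sup_{x\in I}|\hat p_N(x)-P_NY(x)|=o(N^{-1/2}). \tag{3.1}$$
*In particular, $\sup_{x\in I}|\mathbb E\hat p_N(x)-p(x)|=o(N^{-1/2})$.*

**Proof.** When the $\sigma_j$ are finite, the series condition in (B) is equivalent to
$$\Gamma_n:=\Gamma((\sigma_j)_{j\ge n})\to0 . \tag{3.2}$$
Indeed, if the sum over $j\ge n$ is at most $1/2$, then $\#\{j\ge n:\sigma_j>y\}\le\frac12e^{\varepsilon/y^2}$, so $\Gamma_n^2\le\varepsilon$. Conversely, if $\Gamma_n^2\le\varepsilon/2$, that sum is at most $\sum_m(m+1)^{-2}$.

Steps 1–3 prove sufficiency. Put $L_N(x):=P_NY(x)-p(x)$.

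*Step 1: large thresholds.* Suppose that $\kappa=0$, and let
$$\zeta_N(z):=\eta_N(z)+\sup_{k:\,t_k>z}a_k|D_N(t_k)| .$$
We claim that
$$\lim_{z\uparrow\omega}\ \sup_N\sqrt N\,\mathbb E\zeta_N(z)=0. \tag{3.3}$$
The first term is covered by (2.9). If $J$ is infinite and $z\ge\tau_n$, the second term has mean at most $C\Gamma_n/\sqrt N$. This follows from Lemma 2.2, (2.15) and (2.11) for the indices $j\ge n$. If $J$ is finite, then $\sup_ka_k<\infty$. Applying (2.11) to the single pair $(\tau,b)=(z,1)$, and then (2.2), bounds the mean by $C(\sup_ka_k)\|[X-z]_+\|_2/\sqrt N$. This proves (3.3).

Given $z$, choose $x^*\in I\cap(\mu,\omega)$ with $p(x^*)<S(z)$. By Lemmas 2.1(ii) and 2.2, with probability tending to one,
$$\sup_{x\ge x^*}\big(|\hat p_N(x)-p(x)|+|L_N(x)|\big)\le C\zeta_N(z). \tag{3.4}$$
If $\kappa>0$, take $x^*=\omega$. The left side of (3.4) is then zero.

*Step 2: the remaining thresholds.* Let $I^*=I\cap(-\infty,x^*)$. If $\kappa=0$, choose $t^*<\omega$ with $S(t^*)<p(x^*)$. If $\kappa>0$, let $t^*=\inf\{t:S(t)\le\kappa\}$. In the latter case $R_N$ extends continuously to $\omega$ and is constant on $[t^*,\omega]$.

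Put $Z_N:=\sqrt N(R_N-1)$, with $Z_N(-\infty)=0$. For $t<t^*$,
$$Z_N(t)=\frac{\int_t^{t^*}\sqrt N(S_N-S)(s)\,ds+\sqrt ND_N(t^*)}{\pi(t)},\qquad \pi(t)\ge S(t^*-)(t^*-t)+\pi(t^*).$$
The term $D_N(t^*)$ is absent if $t^*=\omega$. Thus $Z_N$ is a bounded linear image of $(\sqrt N(S_N-S),\sqrt ND_N(t^*))$. This pair converges weakly by Donsker's theorem and the central limit theorem. Hence $Z_N$ converges weakly in $C[-\infty,t^*]$ and is asymptotically equicontinuous.

With probability one, eventually every $x\in I^*$ satisfies $x<\omega_N$. For $x>P_NX$, let $\hat t(x)$ be the smallest minimizer in the empirical version of (2.1). Set $\hat t(x)=-\infty$ for $x\le P_NX$, and $t(x)=-\infty$ for $x\le\mu$. Evaluating each objective at the other's minimizer gives
$$p(x)Z_N(\hat t(x))\le\sqrt N(\hat p_N(x)-p(x))\le p(x)Z_N(t(x))=\sqrt NL_N(x). \tag{3.5}$$
Eventually both arguments of $Z_N$ may be truncated at $t^*$. For $\kappa>0$, truncation does not change the values. For $\kappa=0$, both arguments are eventually at most $t^*$, since $\Delta_N,\eta_N\to0$.

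We show that the distance between the truncated arguments, in the compact space $[-\infty,t^*]$, tends to zero uniformly on $I^*$ w.p.1. Fix a sample path with $\Delta_N,\eta_N\to0$ and any sequence $\xi_N\in I^*$. Pass to a subsequence along which $p(\xi_N)\to u$ and both $t(\xi_N)$ and $\hat t(\xi_N)$ converge. Each of the two limits satisfies $S(t)\le u\le S(t-)$, where both bounds equal one at $-\infty$. There are three cases.

- If $\kappa<u<1$, the limits coincide by (A).
- If $u=1$, then $I=\mathbb R$, and both limits equal $-\infty$ by (C).
- If $u=\kappa$, then $\kappa>0$, and both limits are at least $t^*$.

In each case the truncated limits agree. Equicontinuity and (3.5) now give
$$\sup_{x\in I^*}|\hat p_N(x)-p(x)-L_N(x)|=o_p(N^{-1/2}). \tag{3.6}$$

*Step 3: passage to all of $I$.* By the equality in (3.5), $\sqrt NL_N$ is asymptotically tight in $\ell^\infty(I^*)$. By (3.3) and (3.4), both this tightness and (3.6) extend to $I$. The multivariate central limit theorem identifies the limit.

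To obtain (3.1), it suffices that $\sqrt N$ times the right side of (2.13) be uniformly integrable. The variables $\sqrt N\eta_N$, and $\sqrt ND_N(t_k)$ for each fixed $k$, are bounded in $L^2$. This settles the case of finite $K$. Otherwise, by (3.3), all but finitely many $k$ together contribute an arbitrarily small amount in $L^1$, uniformly in $N$.

*Step 4: necessity.* Suppose that $\sqrt N(\hat p_N-p)$ converges weakly to a tight centered Gaussian process $\mathbb Z$. If $\kappa>0$, then $X$ is bounded above. If $\kappa=0$, choose $x\in I$ with $p(x)=2^{-k}$ for some $k\ge1$. Since $\hat p_N(x)\le P_NY(x)$, (2.6) shows that $\|Y(x)'\|_2$ is bounded in $N$. In both cases $\mathbb E[X]_+^2<\infty$.

Suppose that (A) fails at $x$, so that (2.1) has minimizers $t^-<t^+$. Put $V^\pm=p(x)[X-t^\pm]_+/\pi(t^\pm)$. The events $\{X>t^-\}$ and $\{X\ge t^+\}$ coincide w.p.1 and have probability $p(x)>\kappa$. So $X$ is not constant on this event, and neither is $(X-t^+)/(X-t^-)$. Hence $V^+-V^-$, which has mean zero, has positive variance. Now
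$$\sqrt N(\hat p_N(x)-p(x))\le\min_\pm\sqrt N\big(P_NV^\pm-p(x)\big).$$
The right side converges in law to the minimum of two distinct, centered, jointly normal variables. That minimum has negative mean, which contradicts $\mathbb E\mathbb Z(x)=0$.

If $I=\mathbb R$ and $X\ge\ell$ w.p.1 for a finite $\ell$, then
$$\hat p_N(\mu)-1\le\min\{0,(P_NX-\mu)/(\mu-\ell)\}.$$
This gives the same contradiction at $\mu$, and proves (C).

It remains to prove (3.2) when $J$ is infinite. Then $\kappa=0$ and $x_j\uparrow\omega$. Step 2 did not use the series condition, so (3.6) holds for every $x^*<\omega$. Consequently the variables $\mathbb Z(x_j)$, for $x_j\in I$, have the covariances of the $Y_j$.

Since $\omega_N<\omega$ w.p.1, the paths of $\hat p_N-p$ lie in the closed subspace $\{f\in\ell^\infty(I):f(x_j)\to0\}$. By the portmanteau theorem, $\mathbb Z(x_j)\to0$ w.p.1. Fernique's theorem and dominated convergence give $\mathbb E\sup_{j\ge n}|\mathbb Z(x_j)|\to0$. Lemma 2.4 with $T=\infty$ now yields (3.2). $\square$

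**Remark 2.** Let $\kappa=0$. Since $p(x_j)\le2^{-j}$, condition (B) holds whenever $\sigma^2(x)\ln\ln(1/p(x))\to0$ as $x\uparrow\omega$. Section 5 shows that $\sigma(x)\to0$ alone is not enough.

## 4. Optimality of the sample estimate

Let $\mathcal U(P)$ be the set of laws $Q$ with $1/2\le dQ/dP\le2$, and let $\|\cdot\|$ denote the supremum over all thresholds. The local minimax risk is
$$\mathcal R_N(P):=\inf_{\tilde p}\ \sup_{Q\in\mathcal U(P)}\mathbb E_Q\|\tilde p-p_Q\| .$$
The infimum runs over all estimators based on $N$ iid observations from $Q$, including those that use knowledge of $P$.

**Theorem 4.1.** *For every nondegenerate integrable law $P$ and every $N\ge2$, with $r_N$ computed from $P$,*
$$c\,r_N\le\mathcal R_N(P)\le\sup_{Q\in\mathcal U(P)}\mathbb E_Q\|\hat p_N-p_Q\|\le C\,r_N ,$$
*where $c,C>0$ are universal.*

**Proof.** Every $Q\in\mathcal U(P)$ has essential supremum $\omega$ and satisfies $S_Q/\pi_Q\le4S/\pi$. Apply Lemma 2.1(ii) to $Q$, and then Lemma 2.2 to $P$ with $h=S_N-S_Q$. The upper bound follows from (2.9) and (2.11).

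For the lower bound, let $(t,u)$ be a quantile pair of $P$ and $Y=u[X-t]_+/\pi(t)$. For $Q,Q'\in\mathcal U(P)$,
$$\|p_Q-p_{Q'}\|\ge\tfrac14|\mathbb E_QY-\mathbb E_{Q'}Y|. \tag{4.1}$$
To see this, assume that $\pi_{Q'}(t)\le\pi_Q(t)$ and apply Lemma 2.1(i) to the quantile pair $(t,S_Q(t-))$ of $Q$. Then use $S_Q(t-)\ge u/2$ and $\pi_Q(t)\le2\pi(t)$.

For a function $f$ of $X$ with $0\le f\le1/2$, define $Q_f\in\mathcal U(P)$ by $dQ_f=(1+f-\mathbb Ef)\,dP$. Then
$$\mathbb E_{Q_f}Y-\mathbb EY=\operatorname{Cov}(f,Y),\qquad \mathrm{KL}(Q_f^N\,\|\,P^N)\le N\operatorname{Var}f .$$
If $N\operatorname{Var}f\le1/4$, then (4.1) and Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) give $\mathcal R_N(P)\ge c\operatorname{Cov}(f,Y)$. We make three such choices, recalling that nondecreasing functions of $X$ have nonnegative covariance.

- Let $v=S(t)(1-S(t))>0$, $u=S(t)$ and $f=\frac12\min\{1,(Nv)^{-1/2}\}\mathbf 1\{X>t\}$. The covariance equals $\frac12\min\{v,\sqrt{v/N}\}$.
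- Let $Y=Y_j$ and $f=\frac12\mathbf 1\{X>T_N\}$. The covariance is at least $\operatorname{Cov}(f,Y_j'')\ge\mathbb EY_j''/4$.
- Let $Y=Y_j$, $s_{j,N}>0$ and $f=Y_j'/(2\sqrt Ns_{j,N})$, which is admissible by (2.2). The covariance is at least $s_{j,N}/(4\sqrt N)$ by (2.3).

It follows that
$$\theta_N+\beta_N+N^{-1/2}\sup_js_{j,N}\le C\,\mathcal R_N(P). \tag{4.2}$$

Now take the layers $W_j$ with $T=T_N$. Only finitely many are nonzero. Fix $y>0$, and let $j_1<\dots<j_m$ be the indices with $w_j>y$. By the first inequality of Lemma 2.4, it suffices to prove that
$$\mathcal R_N(P)\ge cy\sqrt{\ln(1+m)/N}. \tag{4.3}$$
For $m<40$ this follows from (4.2), since $w_j\le s_{j,N}$.

For $m\ge40$, put $n=\lfloor m/10\rfloor$ and $A=\{j_5,j_{10},\dots,j_{5n}\}$. Since $w_{j_m}>0$, we have $\tau_{j_m}<T_N$ and therefore $u_{j_m}>1/N$. Each $j\in A$ satisfies $j_m-j\ge5n$. Hence $Nu_{j+1}\ge2^{5n-1}$, and truncation does not affect the layer:
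$$W_j=Y_j-(b_j/b_{j+1})Y_{j+1}.$$

Let $\gamma=\frac12\sqrt{(\ln n)/N}$ and $f_j=\gamma W_j/w_j$ for $j\in A$. By (2.8), $0\le f_j\le1/2$. The laws $Q_j:=Q_{f_j}$ satisfy $\mathrm{KL}(Q_j^N\|P^N)\le\frac14\ln n$. For distinct $i,j\in A$, (2.3) and (2.8) give
$$\mathbb E_{Q_j}W_j-\mathbb E_{Q_i}W_j=\gamma\Big(\frac{\operatorname{Var}W_j}{w_j}-\frac{\operatorname{Cov}(W_i,W_j)}{w_i}\Big)\ge\frac{\gamma y}4 .$$
So the means of $Y_j$, or those of $Y_{j+1}$, differ by at least $\gamma y/6$. By (4.1), $\|p_{Q_i}-p_{Q_j}\|\ge\gamma y/24$. By Fano's inequality, any rule for selecting among these $n\ge4$ laws has average error probability at least $\frac34-\frac{\ln2}{\ln n}\ge\frac14$. This proves (4.3). $\square$

**Remark 3.** Theorem 4.1 concerns expected error and is sharp only up to constants. It makes no claim about deviations at very high confidence. For CVaR under heavy tails, Bartl and Eckstein (2024) show that the sample estimate can be improved in that regime.

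## 5. Illustration for light-tailed, Pareto and bounded variables

Suppose first that $X$ has a continuous distribution whose mean excess $e:=\pi/S$ is nonincreasing. This covers the exponential and normal laws. Then
$$\mathbb E[X-t]_+^2=2\int_t^\omega e(s)S(s)\,ds\le2e(t)\pi(t),$$
so $\sigma_j^2\le2u_j\le2^{1-j}$. Also $\theta=1/2$. Thus (B) holds, and $cN^{-1/2}\le\mathbb E\Delta_N\le CN^{-1/2}$ throughout this class. For the normal law, the centered Gaussian limit holds on all of $\mathbb R$. For the exponential law it holds on every $[x_0,\infty)$ with $x_0>\mu$, but fails on $\mathbb R$ by (C).

Next let $S(t)=t^{-\alpha}$ for $t\ge1$, with $\alpha>1$. The sequence $a_k=(\alpha-1)2^{-k/\alpha}$ decreases, so $J=\{1\}$. Here $T_N=N^{1/\alpha}$ and $\beta_N$ has order $N^{1/\alpha-1}$. The quantity $s_{1,N}^2$ has order $N^{2/\alpha-1}$, $\ln N$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Therefore, with constants depending on $\alpha$,
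$$\mathbb E\Delta_N\asymp\mathcal R_N(P)\asymp\begin{cases}N^{1/\alpha-1},&1<\alpha<2,\\ \sqrt{(\ln N)/N},&\alpha=2,\\ N^{-1/2},&\alpha>2.\end{cases}$$

The last result shows that no moment assumption can replace the conditions of Theorems 2.1(iii) and 3.1.

**Proposition 5.1.** *Each of the following holds for some law on a bounded interval with a positive density on that interval.*

*(i) The function $\sigma(x)$ is bounded and tends to zero as $x\uparrow\omega$, but $\Delta_N$ is not $O_p(N^{-1/2})$.*

*(ii) $\mathbb E\Delta_N=O(N^{-1/2})$, but the convergence in Theorem 3.1 fails for every set $I$ considered there.*

*(iii) $\limsup_N\mathbb E\Delta_N/\rho_N=\infty$, where $\rho_N\to0$ is any positive sequence given in advance.*

**Proof.** Partition the positive integers into consecutive blocks $\{n_j,\dots,m_j\}$ with $m_j>n_j$, and choose $2\le h_j\le2^{m_j-n_j}$. Define lengths $\ell_k=d_j$ for $n_j\le k<m_j$, and $\ell_{m_j}=d_jh_j$. Take $d_1=1$, and take $d_{j+1}>0$ so small that the lengths in block $j+1$ total at most $d_j/4$. All lengths after block $j$ then total at most $d_j/3$.

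Let $t_0=0$, $t_1=1$ and $t_{k+1}=t_k+\ell_k$ for $k\ge1$. Spread mass $2^{-k-1}$ uniformly over $[t_k,t_{k+1}]$ for each $k\ge0$. This law has a positive density on a bounded interval, and its points $t_k$, $k\ge1$, are those of Section 2. We have
$$\frac4{3a_k}=\sum_{i\ge k}2^{k-i}\ell_i .$$
This sum is at least $2d_j$ throughout block $j$, and is less than $4d_j$ at $k=n_j$. Since $d_{j+1}\le d_j/4$, it follows that $k_j=n_j$ and $b_j\asymp1/d_j$.

The variable $[X-t_k]_+$ lies between $\sum_{i\ge k}\ell_i\mathbf 1\{X>t_{i+1}\}$ and $\sum_{i\ge k}\ell_i\mathbf 1\{X>t_i\}$. Expand the squares and write $2^{-\max(i,i')}=2^{-i/2}2^{-i'/2}2^{-|i-i'|/2}$. This gives $\mathbb E[X-t_k]_+^2\asymp\sum_{i\ge k}2^{-i}\ell_i^2$. By (2.3),
$$\sigma_j^2\asymp2^{-n_j}+2^{-m_j}h_j^2 .$$

Fix $q>0$ and let $h_j=2^{m_j/2}(\ln(j+1))^{-q}$. This is admissible once $m_j$ is large enough, and it gives $\sigma_j\asymp(\ln(j+1))^{-q}$. If $x>\mu$, $2^{-k}<p(x)\le2^{1-k}$ and $k$ lies in block $j$, the second inequality in (2.5) gives
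$$Y(x)\le2\cdot\mathbf 1\{X>t(x)\}+4Y_j .$$
So $\sigma(x)$ is bounded and tends to zero. For $q=1/4$ we have $\Gamma((\sigma_j)_j)=\infty$, which proves (i). For $q=1/2$ we have $\Gamma((\sigma_j)_j)<\infty$, while the series in (B) diverges for small $\varepsilon$. This proves (ii).

For (iii), take $h_j=2^{m_j-n_j}$. At $N=2^{m_j}$ we have $T_N=t_{m_j}$, and so
$$\mathbb E\Delta_N\ge c\beta_N\ge c\,b_j\pi(t_{m_j})\ge c\,2^{-n_j}.$$
Once $n_j$ is fixed, choose $m_j$ so large that $\rho_N\le2^{-n_j}/j$ at this value of $N$. $\square$

All three laws satisfy the hypotheses of the pointwise central limit theorem of Mafusalov et al. (2018) at every threshold in $(\mu,\omega)$.
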